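# Exponentially Decaying Learning Rates Turn SGD into a Posterior Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandt, Hoffman and Blei found the constant learning rate that minimizes the Kullback–Leibler (KL) divergence between stochastic gradient descent (SGD) and a Bayesian posterior. Even at that rate the divergence does not vanish, and they remove it with a dense preconditioner. We show that a scalar learning rate suffices in well-specified models, provided it decays by the factor $e^{-4}$ per pass over the data. This rule needs no information about curvature or gradient noise. In the Ornstein–Uhlenbeck model of SGD it is the only schedule that is exact for all well-specified problems. Our main theorem concerns the algorithm itself, with discrete time, finite data, a non-quadratic convex loss and no injected noise. For $N$ observations whose distribution has a continuous component, the limit of the iterates has a density. Its KL divergence from the exact posterior is $O_P(1/N)$, and this order is sharp. We also find the limiting divergence and the best decay rate under misspecification.

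## 1 Introduction

The output of SGD is random because its minibatches are. Mandt, Hoffman and Blei (2016) proposed to use this randomness for inference, by tuning SGD so that the law of its iterates is close to the posterior in KL divergence. Their main theorem gives the best constant learning rate,
$$\epsilon^*=\frac{2DS}{N\operatorname{Tr}C}.$$
Here $D$ is the dimension, $S$ the minibatch size, $N$ the number of observations and $C$ the covariance of the gradient noise.

That theorem has two limitations. The optimal divergence is typically of order one, however large $N$ is. The theorem also describes an Ornstein–Uhlenbeck (OU) approximation of SGD. Later work justifies this approximation in weak and Wasserstein metrics, but these do not control KL divergence. Minibatch noise is discrete, so it is not even clear that the divergence is finite.

We address both limitations by letting the learning rate decay. Take $\epsilon_t\propto e^{-\lambda St/N}$, and consider a direction with curvature $a$ and noise variance $c$. That direction stops equilibrating when the remaining learning rates sum to about $1/a$. At that moment the learning rate is itself proportional to $1/a$, so the decay acts like an inverse Hessian. The final variance turns out to be $\lambda c/(4Na^2)$. In a well-specified model $c=a$, so $\lambda=4$ gives the posterior variance $1/(Na)$ in every direction at once.

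Our contributions are these.

- First, we pose the variational problem over schedules. In the OU model, decay at rate $\lambda=4$ is the unique schedule with zero divergence on all well-specified problems. For general noise we find the best decay rate, and we show that constant rates are generically not optimal.

- Then we drop the OU approximation. For a class of well-specified models that includes linear and logistic regression, plain SGD with
$$\epsilon_t=N^{-1/2}e^{-4St/N}$$
converges to a random point whose KL divergence from the exact posterior is $O_P(1/N)$. This is the order achieved by the Laplace approximation, and no matrix is ever formed.

- Finally, we determine the cost of a sample in the OU model. Covering a range of curvatures with ratio $\kappa$ takes about $\frac14\log\kappa$ passes, and no schedule improves the constant.

Section 2 sets up the problem. Section 3 contains the theorems and Section 4 gives examples. Sections 5 and 6 discuss earlier work and limitations. The appendices prove the estimates behind the main theorem.

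## 2 The Algorithm and Its Continuous-Time Limit

### 2.1 Problem setup

Let $\ell(\theta,x)$ be a negative log-likelihood and $r(\theta)$ a negative log-prior on $\mathbb R^D$. The loss and the posterior are
$$\mathcal L=\frac1N\sum_{n=1}^N\ell_n,\qquad \ell_n(\theta)=\ell(\theta,x_n)+\frac{r(\theta)}N,\qquad f(\theta)\propto e^{-N\mathcal L(\theta)}.$$
At each step SGD draws $S$ indices independently and uniformly. With $\hat g_t$ the average of the corresponding gradients $\nabla\ell_n$, it updates
$$\theta_{t+1}=\theta_t-\epsilon_t\,\hat g_t(\theta_t).\tag{1}$$
A *pass* is $N/S$ steps. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. Our results on (1) use three assumptions.

**Assumption 1.** The functions $\ell(\cdot,x)$ and $r$ are smooth and convex. For each $j\ge2$, their derivatives of order $j$ in $\theta$ are bounded uniformly in $(\theta,x)$.

**Assumption 2.** The observations are i.i.d. with law $P$. For some $\theta^*$, the vector $\nabla\ell(\theta^*,x)$ has mean zero and all moments finite. The matrices
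$$A=\mathbb E\,\nabla^2\ell(\theta^*,x),\qquad C=\operatorname{Cov}\nabla\ell(\theta^*,x)$$
are positive definite.

In a regular well-specified model, the information identity gives $C=A$.

**Assumption 3.** There are finitely many probability measures $P_j$ and constants $c,\delta,m>0$ such that $P\ge cP_j$ for all $j$, and every $\theta$ has an index $j$ with
$$\Big|\int e^{iw\cdot\nabla\ell(\theta,x)}P_j(dx)\Big|\le m\langle\theta\rangle^m|w|^{-\delta}\qquad\text{for all }w\ne0.$$

This asks that some part of the data distribution be continuous. Section 4 verifies it for regression models.

### 2.2 Schedules in the Ornstein–Uhlenbeck model

The *OU model* of Mandt et al. treats the noise as Gaussian with constant covariance $C=BB^\top$, time as continuous, and the loss as $\frac12\theta^\top A\theta$. With a varying learning rate it reads
$$d\theta=-\epsilon_tA\theta\,dt+\epsilon_tS^{-1/2}B\,dW_t .$$

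Let $\tau\in(0,\tau_{\max})$ be the integral of the learning rate from the present time to the end of the run. We describe a schedule by $\eta=N\epsilon/S$, viewed as a positive continuous function of $\tau$. The run lasts $\int_0^{\tau_{\max}}d\tau/\eta$ passes. Solving the linear equation shows that the final point is Gaussian, with mean $e^{-A\tau_{\max}}\theta_0$ and covariance $\Sigma(\eta)/N$, where
$$\Sigma(\eta)=\int_0^{\tau_{\max}}\eta(\tau)\,e^{-A\tau}Ce^{-A\tau}\,d\tau.\tag{2}$$

We call a schedule *complete* if $\tau_{\max}=\infty$, so that the starting point is forgotten. Its KL divergence from the posterior $\mathcal N(0,A^{-1}/N)$ is
$$K(\eta)=\tfrac12\big(\operatorname{Tr}A\Sigma(\eta)-\log\det A\Sigma(\eta)-D\big).\tag{3}$$
Stationary constant-rate SGD corresponds to constant $\eta$. The exponential schedule $\epsilon_t\propto e^{-\lambda St/N}$ corresponds to $\eta_\lambda(\tau)=\lambda\tau$.

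## 3 Decaying SGD as Approximate Inference

### 3.1 Optimal schedules

Let $a_1,\dots,a_D$ be the eigenvalues of $A$. For a matrix $M$ with positive eigenvalues, put
$$J(M)=\frac D2\log\frac{\operatorname{Tr}M/D}{(\det M)^{1/D}}.$$
This is positive unless all the eigenvalues are equal.

**Theorem 1 (decaying SGD).** *The following hold in the OU model.*

*(a) The exponential schedule with the smallest KL divergence has*
$$\lambda^*=\frac{4D}{\operatorname{Tr}(A^{-1}C)},\qquad K(\eta_{\lambda^*})\le J(A^{-1}C).$$

*(b) If $C=A$, then $K(\eta_4)=0$, while the best constant rate has $K=J(A)$. No other complete schedule has $K=0$ on all problems with $C=A$.*

*(c) Suppose the sums $a_i+a_j$, $i\le j$, are distinct. Then a constant rate minimizes $K$ among complete schedules only if $C$ is a multiple of the identity.*

We work in an eigenbasis of $A$, where (2) becomes
$$\Sigma_{ij}=C_{ij}\int_0^\infty\eta(\tau)e^{-(a_i+a_j)\tau}d\tau.\tag{4}$$

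For (a), let $R=A^{-1/2}CA^{-1/2}$ and $\Gamma_{ij}=4a_ia_j/(a_i+a_j)^2$. Then $A^{1/2}\Sigma(\eta_\lambda)A^{1/2}=\frac\lambda4\,\Gamma\circ R$, where $\circ$ is the entrywise product. The matrix $\Gamma$ has unit diagonal, so
$$2K(\eta_\lambda)=\tfrac\lambda4\operatorname{Tr}R-D\log\tfrac\lambda4-\log\det(\Gamma\circ R)-D,$$
which is minimized at $\lambda^*$. Also $\Gamma$ is positive semidefinite, because $(a_i+a_j)^{-2}=\int_0^\infty\tau e^{-a_i\tau}e^{-a_j\tau}d\tau$. Oppenheim's inequality states that $\det(\Gamma\circ R)\ge\det R\prod_i\Gamma_{ii}$ for positive semidefinite matrices (Horn and Johnson, 2013, §7.8). This gives the bound.

For (b), part (a) gives $K(\eta_4)=0$. A constant $\eta$ gives $\Sigma=\frac\eta2I$, and minimizing (3) yields $J(A)$. If a schedule is exact for $A=C=aI$ and every $a>0$, then $\int\eta(\tau) e^{-2a\tau}d\tau=a^{-2}$. Uniqueness of Laplace transforms forces $\eta=4\tau$.

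For (c), suppose a constant $\eta$ is optimal. Perturbing it by compactly supported functions shows that
$$\sum_{i,j}(A-\Sigma^{-1})_{ij}\,C_{ij}\,e^{-(a_i+a_j)\tau}=0\qquad\text{for all }\tau>0.$$
The exponents are distinct up to symmetry, so each term vanishes. Hence $(\Sigma^{-1})_{ii}=a_i$, and by (4), $(\Sigma^{-1})_{ij}\Sigma_{ij}=0$ for $i\ne j$. It follows that $1=(\Sigma\Sigma^{-1})_{ii}=\Sigma_{ii}(\Sigma^{-1})_{ii}$. By the equality case of Cauchy–Schwarz, each basis vector is an eigenvector of $\Sigma$. Thus $\Sigma=A^{-1}$, and (4) gives $C=(2/\eta)I$. ∎

The error of exponential decay is therefore bounded by the misspecification alone, whatever the conditioning. Some relation between $C$ and $A$ is needed for exactness: by (4), no scalar schedule has $K=0$ unless they commute.

### 3.2 The discrete algorithm

We now state our main result. The symbol $O_P$ refers to the randomness of the data as $N\to\infty$, with the model fixed.

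**Theorem 2 (posterior sampling by plain SGD).** *Let Assumptions 1–3 hold. Fix a minibatch size $S$, a starting point $\theta_0$, and numbers $\alpha\in[\frac12,1)$ and $\lambda>0$. Run (1) with*
$$\epsilon_t=N^{-\alpha}e^{-\lambda St/N}.$$
*With probability tending to one over the data, the iterates converge almost surely, and the law $q$ of their limit given the data has a density. It satisfies*
$$KL(q\,\|\,f)=K(\eta_\lambda)+O_P(N^{-1/2}).$$
*If $C=A$ and $\lambda=4$, then*
$$KL(q\,\|\,f)=O_P(1/N).$$

**Conventions.** After discarding data sets of arbitrarily small probability, any finite list of $O_P(1)$ quantities is bounded by constants. The proof uses finitely many such quantities. We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds that hold for large $N$, uniformly over the remaining data sets. The letters $c,c'$ denote positive constants. Expectations and $L^p$ norms of random variables are over the minibatches unless stated otherwise.

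**The loss near its minimum.** We have $\nabla\mathcal L(\theta^*)=O(N^{-1/2})$ and $\nabla^2\mathcal L(\theta^*)=A+O(N^{-1/2})$. The Hessian is Lipschitz, so $\mathcal L$ is uniformly strongly convex on a fixed ball around $\theta^*$. By convexity it has a unique minimizer $\hat\theta=\theta^*+O(N^{-1/2})$, and
$$u\cdot\nabla\mathcal L(\hat\theta+u)\ \ge\ \mathcal L(\hat\theta+u)-\mathcal L(\hat\theta)\ \gtrsim\ \frac{|u|^2}{1+|u|}.\tag{5}$$
The vectors $\nabla\ell_n(\hat\theta)$ have bounded empirical moments. Their covariance $C_N$ and the Hessian $A_N=\nabla^2\mathcal L(\hat\theta)$ are within $O(N^{-1/2})$ of $C$ and $A$.

**A metric that controls KL divergence.** We strengthen the Hellinger distance by setting
$$\|w\|_*=\int\langle x\rangle^2|w|\,dx+\|w\|_{L^{1+1/D}},\qquad d(p,p')=\big\|(\sqrt p-\sqrt{p'})^2\big\|_*^{1/2}.$$
Thus $d$ is a complete norm applied to $\sqrt p-\sqrt{p'}$. For random densities, Cauchy–Schwarz gives the pointwise bound
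$$\big(\sqrt{\mathbb Ep}-\sqrt{\mathbb Ep'}\big)^2\le\mathbb E\big(\sqrt p-\sqrt{p'}\big)^2.\tag{6}$$

Let $Z_t=\sqrt N(\theta_t-\hat\theta)$. The appendices prove the following.

**Proposition 1.** *The limit $Z_\infty$ exists and has a density $p$. There is a centered random vector $Y$, with covariance $\Sigma_N=\Sigma(\eta_\lambda)+O(N^{-1/2})$, third moments $O(N^{-1/2})$ and bounded fourth moments, such that*
$$\|Z_\infty-Y\|_4\lesssim N^{-1/2},\qquad d(p,\gamma)\lesssim N^{-1/2},\tag{7}$$
*where $\gamma$ is the density of $\mathcal N(0,\Sigma_N)$.*

To deduce Theorem 2, put $w=(\sqrt p-\sqrt\gamma)^2$. For $y\ge0$ we have
$$y\log y-y+1\lesssim(\sqrt y-1)^2(1+\log_+y).$$
Since $p\le2\gamma+2w$, we also have $\log_+(p/\gamma)\lesssim\langle x\rangle^2+w^{1/D}$. Therefore
$$KL(p\,\|\,\gamma)\lesssim\int\langle x\rangle^2w+\int w^{1+1/D}\lesssim\frac1N.\tag{8}$$

The rescaled posterior is $\pi\propto e^{-V}$, where
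$$V(z)=N\big[\mathcal L(\hat\theta+z/\sqrt N)-\mathcal L(\hat\theta)\big]=\tfrac12z^\top A_Nz+N^{-1/2}T(z)+O(|z|^4/N)$$
and $T$ is a cubic form with bounded coefficients. By (5), the region $|z|>N^{1/10}$ contributes less than any power of $1/N$ to $\int e^{-V}$. On its complement we expand the exponential, and the term linear in $T$ integrates to zero. So if $\gamma'$ is the density of $\mathcal N(0,A_N^{-1})$, then for all $z$,
$$\log(\gamma'/\pi)=N^{-1/2}T(z)+O(\langle z\rangle^4/N).$$

By (7), $\mathbb ET(Z_\infty)=O(N^{-1/2})$ and $\mathbb EZ_\infty Z_\infty^\top=\Sigma_N+O(N^{-1/2})$. Now integrate $\log\frac p\pi=\log\frac p\gamma+\log\frac\gamma{\gamma'}+\log\frac{\gamma'}\pi$ against $p$. With (8), this gives
$$KL(q\,\|\,f)=KL(\gamma\,\|\,\gamma')+O\big(N^{-1}+N^{-1/2}\|A_N-\Sigma_N^{-1}\|\big).$$
The first claim follows. If $C=A$ and $\lambda=4$, then $\Sigma(\eta_4)=A^{-1}$, so $\|A_N-\Sigma_N^{-1}\|\lesssim N^{-1/2}$. The Gaussian divergence vanishes to second order in this difference, and both terms are $O(1/N)$. ∎

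After finitely many steps the iterate takes finitely many values, so its KL divergence is infinite. One perturbation, much smaller than the posterior width $N^{-1/2}$, removes this obstacle.

**Corollary 1 (finite runs).** *The KL estimates of Theorem 2 also hold for the law of $\theta_t+W/N$, where $W$ is an independent standard Gaussian and $t\ge\frac{2N}{\lambda S}\log N$. For $\lambda=4$ this is $\frac12\log N$ passes.*

Put $\sigma=N^{-1/2}$. It suffices to check (7) for $Z_t+\sigma W$. Lemma 1 gives $\|Z_t-Z_\infty\|_4\lesssim N^{-3/2}$, so the first bound holds.

For the second, condition on the minibatches and apply the translation estimate (15) to the Gaussian density. The squared $d$-distance between the laws of $Z_t+\sigma W$ and $Z_\infty+\sigma W$ is then $O(N^{-3}\sigma^{-3})$. By (6), convolving both $p$ and $\gamma$ with the law of $\sigma W$ increases their distance by at most a constant factor. This convolution changes the covariance of $\gamma$ by $I/N$, and so moves $\gamma$ by $O(1/N)$ in $d$. ∎

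### 3.3 The cost of a sample

We return to the OU model with $C=A$ and allow finite runs. In a direction of curvature $x$, the initial condition is multiplied by $e^{-x\tau_{\max}}$. The ratio of the final variance to the posterior variance is
$$v(x)=x^2\int_0^{\tau_{\max}}\eta(\tau)e^{-2x\tau}d\tau.$$
Call a schedule *$\delta$-accurate on $[a,\kappa a]$* if $e^{-x\tau_{\max}}\le\delta$ and $|v(x)-1|\le\delta$ throughout that interval.

**Theorem 3 (number of passes).** *Let $\kappa>1$ and $0<\delta\le1/e$. Every $\delta$-accurate schedule uses at least*
$$\frac{\log\kappa-1/2}{4(1+\delta)}$$
*passes. A finite stretch of the exponential schedule with $\lambda=4$ is $\delta$-accurate and uses $\frac14\log\big(1+\frac{2\kappa}\delta\log\frac2\delta\big)$ passes.*

Let $h(y)=(1+y)e^{-y}$. For the upper bound, take $\eta=4(\tau+b)$ with $b=\delta/(2\kappa a)$ and $\tau_{\max}=a^{-1}\log(2/\delta)$. Then
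$$v(x)-1=2xb\,(1-e^{-2x\tau_{\max}})-h(2x\tau_{\max}).$$
This is a difference of two numbers in $[0,\delta]$, since $h(2y)\le2e^{-y}$. The number of passes is $\frac14\log(1+\tau_{\max}/b)$.

For the lower bound, put
$$w(\tau)=\int_a^{\kappa a}xe^{-2x\tau}dx=\frac{h(2a\tau)-h(2\kappa a\tau)}{4\tau^2}.$$
Accuracy gives $\tau_{\max}\ge1/a$ and $\int\eta w\,d\tau=\int_a^{\kappa a}v(x)\,dx/x\le(1+\delta)\log\kappa$. The numerator of $w$ lies in $[0,1]$, so
$$2\int_0^{1/a}\!\sqrt w\,d\tau\ge\int_0^{1/a}\frac{h(2a\tau)-h(2\kappa a\tau)}\tau\,d\tau=\log\kappa-\int_2^{2\kappa}\frac{h(y)}y\,dy\ge\log\kappa-\tfrac14.$$
We may assume $\log\kappa\ge\frac12$. The claim then follows from $(\int\sqrt w)^2\le\int\eta w\cdot\int\eta^{-1}$. ∎

## 4 Examples

**Linear and logistic regression.** Let $x=(z,y)$ and $\ell=\Lambda(z\cdot\theta)-y\,z\cdot\theta$, with $\Lambda(u)=u^2/2$ or $\Lambda(u)=\log(1+e^u)$. Take a Gaussian prior, and let $y$ follow the model at $\theta^*$. Suppose $z$ is bounded and its law dominates a positive multiple of Lebesgue measure on some ball. Then Assumptions 1 and 2 hold, with $C=A$.

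To check Assumption 3, choose small balls around $D$ linearly independent points inside that ball. For every $\theta$, the function $z\cdot\theta$ does not change sign on at least one of them. Let the $P_j$ be the following $2D$ product measures. The covariate has a smooth density supported in one small ball. The response is uniform on those of its possible values for which $y-\Lambda'(0)$ lies in $[\frac12,1]$, or on those for which it lies in $[-1,-\frac12]$.

Given $\theta$, we can choose $P_j$ so that on its support the residual $b=\Lambda'(z\cdot\theta)-y$ satisfies $|b|\ge\frac12$ and $b\,z\cdot\theta\ge0$. For fixed $y$, the map $z\mapsto\nabla\ell=bz$ has Jacobian determinant
$$b^{D-1}\big(b+\Lambda''(z\cdot\theta)\,z\cdot\theta\big),$$
whose absolute value is at least $2^{-D}$. The first two derivatives of this map, and hence its inverse Jacobian, are polynomially bounded in $\theta$. One integration by parts in $z$ gives Assumption 3 with $\delta=1$.

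**The order $1/N$ is sharp.** Let $\ell=\frac12(\theta-x)^2$, $r=0$ and $P=\mathcal N(0,1)$. Under any schedule chosen independently of the data, SGD is linear in the sampled observations. The ratio of its final variance to the posterior variance is therefore $v=c_Ns_N^2$, where $s_N^2$ is the sample variance and $c_N$ is deterministic.

Gaussians maximize entropy at a given variance, so $KL(q\,\|\,f)\ge\frac12(v-1-\log v)$. The variable $\sqrt N\log s_N^2$ has a nondegenerate normal limit. Hence no choice of $c_N$ makes the divergence $o_P(1/N)$.

## 5 Related Work

**SGD as approximate inference.** The KL criterion and the OU model are due to Mandt et al. (2016). Posterior approximation with a full preconditioner appears there, in Ahn et al. (2012) and in Smith et al. (2018).

The closest earlier result with scalar tuning is iterate averaging. Mandt et al. (2017) observed that when $C=A$, the average of constant-rate iterates over one pass has approximately the posterior covariance; see also Li et al. (2018). Negrea et al. (2022) corrected this analysis and proved Bernstein–von Mises theorems for averaged and for preconditioned SGD. These are weak limit theorems without rates. Averaging uses fewer passes per sample than our schedule. Theorem 2 instead concerns the unaveraged iterates and gives a sharp rate in KL divergence. We know of no earlier KL guarantee of this kind for SGD driven only by minibatch noise.

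**Gaussian approximation.** Wang et al. (2026), Seo (2026) and Zhang and Xie (2026) give Wasserstein rates for the Gaussian approximation of constant-rate stationary laws. For a scalar rate, that Gaussian generally differs from the posterior. Wasserstein bounds also do not yield densities, and SGD can have fractal stationary laws (Camuto et al., 2021).

**Stochastic optimization.** Geometric decay is a standard schedule. Ge et al. (2019) showed that it makes the last iterate nearly minimax for least squares, up to a logarithm of the condition number. Wu et al. (2022) gave problem-dependent bounds. These works bound the excess risk, whereas we identify the distribution of the output.

**Proof techniques.** Freezing coefficients near the final time to obtain a density goes back to Fournier and Printems (2010) and Debussche and Romito (2014). Our frozen noise resembles a Bernoulli convolution, whose smoothness for typical parameters was studied by Erdős (1940). We also use the splitting device of Nummelin (1978), the gradient inequality of Glaeser (1963), and classical Riesz product and Edgeworth calculations. For i.i.d. sums, the entropic rate $1/N$ is due to Bobkov et al. (2013).

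## 6 Conclusions

A scalar learning rate that decays by $e^{-4}$ per pass removes the order-one error of the best constant rate. In well-specified models, the resulting algorithm is within $O_P(1/N)$ of the exact posterior in KL divergence.

The main theorem requires fixed dimension, convex losses, sampling with replacement and a continuous component in the data. Our verification of the last condition does not cover constant or discrete covariates. The uniqueness and cost results are proved only in the OU model.

## A Moments of the Iterates

Let $a$ be the least eigenvalue of $A$, and let $\tau_t=\sum_{s\ge t}\epsilon_s$. Then $\tau_t\asymp N\epsilon_t$, and for each fixed $j$,
$$\sum_{s\ge t}\epsilon_s^2\lesssim\frac{\tau_t^2}N,\qquad\sum_s\epsilon_s(1+\tau_s)^je^{-a\tau_s}\lesssim1.\tag{9}$$
The noise $\zeta_t(\theta)=\hat g_t(\theta)-\nabla\mathcal L(\theta)$ is centered and satisfies $\|\zeta_t(\theta)\|_p\lesssim\langle\theta\rangle$. Its $\theta$-derivatives of each positive order are bounded. We use Burkholder's inequality in the form $\|\sum_sd_s\|_p^2\lesssim\sum_s\|d_s\|_p^2$, for martingale differences $d_s$ and $p\ge2$.

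**Lemma 1.** *The iterates converge almost surely. For each $p\ge2$,*
$$\|Z_t\|_p\lesssim(1+\tau_t)^{1/2}\quad(t\ge2N),\qquad\|Z_s-Z_t\|_p\lesssim\tau_t\quad(\tau_t\le1,\ t\le s\le\infty).$$

Let $u_t=\theta_t-\hat\theta$, and let $m_j(t)=\mathbb E|u_t|^{2j}$ for integers $j\ge1$. Taylor's formula and (5) give
$$\mathbb E\big[|u_{t+1}|^{2j}\mid u_t\big]\le|u_t|^{2j}-\frac{c\epsilon_t|u_t|^{2j}}{1+|u_t|}+c'\epsilon_t^2\big(|u_t|^{2j}+|u_t|^{2j-2}+\epsilon_t^{2j-2}\big).$$
Since $\sum\epsilon_t^2\lesssim N^{1-2\alpha}\le1$, every $m_j$ is uniformly bounded. Hence $\sum_t\mathbb E|\theta_{t+1}-\theta_t|<\infty$, which proves convergence.

Let $1\le\rho\le N^{(1-\alpha)/2}$, so that $\rho\epsilon_0\le N^{-1/4}$. Splitting at $|u_t|=\rho$ and using Young's inequality gives
$$m_j(t+1)\le\Big(1-\frac{c\epsilon_t}\rho\Big)m_j(t)+\frac{c'\epsilon_t}\rho\Big[(\rho\epsilon_t)^j+\mathbb E|u_t|^{2j}1_{|u_t|>\rho}\Big].$$
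We unroll this from a time $t'$ and compare the sum with an integral in $\tau$:
$$m_j(t)\lesssim e^{-c(\tau_{t'}-\tau_t)/\rho}+\Big(\frac{\rho(\tau_t+\rho)}N\Big)^j+\sup_{s\ge t'}\mathbb E|u_s|^{2j}1_{|u_s|>\rho}.$$

First take $t'=0$, $\rho=N^{(1-\alpha)/2}$ and $t\ge N$. The first term is smaller than any power of $1/N$. So is the last, by the bounds on higher moments. Thus $m_j(t)\lesssim N^{-j/4}$ for every $j$.

Next take $t'=N$, $\rho=1$ and $t\ge2N$. The first term is again negligible, and the last is at most $\sup_{s\ge N}m_{4j}(s)\lesssim N^{-j}$. This proves the first bound.

For the second bound, sum the increments of $Z$. The drift contributes $O(\tau_t)$, because $\sqrt N|\nabla\mathcal L(\theta_s)|\lesssim|Z_s|$. The noise contributes $O(\tau_t)$, by Burkholder's inequality and (9). ∎

## B Smoothness of the Accumulated Noise

Let $G_t=\prod_{s\ge t}(I-\epsilon_sA)$. These matrices are symmetric and do not depend on the data. They satisfy $\|G_t\|\le e^{-a\tau_t}$, and $\|G_t^{-1}\|\lesssim1$ when $\tau_t\le1$.

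Let $t_0$ be the first time with $\tau_t\le1$. For large $N$ it exceeds $2N$. For $k\ge0$ put
$$t_k=t_0+kN,\qquad\sigma_k=\tau_{t_k}\asymp e^{-\lambda Sk},\qquad U_k(\theta)=-\frac{\sqrt N}{\sigma_k}\sum_{s\ge t_k}\epsilon_sG_{s+1}\zeta_s(\theta).$$
So $U_k(\theta)$ is the normalized noise after time $t_k$, with all gradients evaluated at $\theta$. Let $\phi_k(\theta,\xi)=\mathbb Ee^{i\xi\cdot U_k(\theta)}$. Below, $m$ denotes a fixed exponent that may change from line to line.

**Lemma 2.** *For all integers $j,\nu\ge0$ there is $m$ such that every derivative in $(\theta,\xi)$ of order at most $j$ satisfies*
$$|\partial\phi_k(\theta,\xi)|\lesssim(k+1)\langle\theta\rangle^m\langle\xi\rangle^{-\nu},\tag{10}$$
*uniformly in $k,\theta,\xi$. Moreover $U_k(\theta)$ has a density $h_k(\theta,x)$, of class $C^2$ in $(\theta,x)$, with*
$$|\nabla_{\theta,x}h_k|^2\lesssim(k+1)\langle\theta\rangle^m\langle x\rangle^{-D-3}\,h_k.\tag{11}$$

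The proof first bounds $|\phi_k|$ on average over the data.

**Pairing the observations.** Write $P$ as a mixture of the $P_j$, with positive weights, and a remainder. Label each observation by its component. With probability tending to one, every $P_j$ labels at least $2n_0$ observations, where $n_0=\lfloor cN\rfloor$. Call this event $E$, and condition on labels for which it holds.

Fix $\theta$, and form $n_0$ disjoint pairs of observations from the component given by Assumption 3. The differences $\Delta_i$ of their gradients at $\theta$ are i.i.d. Their characteristic function $\chi$ satisfies
$$0\le\chi(w)\le\tfrac12(b/|w|)^{2\delta},\qquad1\le b\lesssim\langle\theta\rangle^m.$$
Using $1-|\cos y|\ge\frac12\sin^2y$, we get
$$\Big|\frac1N\sum_ne^{iw\cdot\nabla\ell(\theta,x_n)}\Big|\le\exp\Big(-\frac1N\sum_{i\le n_0}\sin^2\frac{w\cdot\Delta_i}2\Big).$$

The modulus $|\phi_k|$ is the product over $s\ge t_k$ of the $S$-th powers of the left side, taken at the frequencies
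$$w_s=\frac{\sqrt N\epsilon_sG_{s+1}\xi}{S\sigma_k},\qquad|w_s|\asymp\frac{|\xi|}{\sqrt N}\,e^{-\lambda S(s-t_k)/N}.$$
Its mean over the data is therefore at most $\mu^{n_0}$, where
$$\mu=\mathbb E_\Delta\exp\Big(-\frac1N\sum_{s\ge t_k}\sin^2\frac{w_s\cdot\Delta}2\Big).$$
Apply Jensen's inequality over the $N$ residue classes of $s$, and then use $e^{-y}\le1-y/2$ on $[0,1]$. This gives
$$\mu\le\max_{t_k\le s<t_k+N}\mathbb E_\Delta\prod_{l\ge0}\frac{3+\cos(w_{s+lN}\cdot\Delta)}4.\tag{12}$$
All factors lie in $[0,1]$, so any of them may be dropped.

**Frequencies $1\le|\xi|\le N$.** We keep only the factor $l=0$. The inequality $1-\chi(nw)\le n^2(1-\chi(w))$, with $n=\lceil b/|w|\rceil$, gives $1-\chi(w)\ge\frac18\min(1,|w|^2/b^2)$. Hence
$$\mu^{n_0}\le e^{-c\min(N,|\xi|^2/b^2)}\le e^{-c|\xi|/b^2}\lesssim b^{2\nu}|\xi|^{-\nu}.$$

**Frequencies $|\xi|>N$.** Fix $Q\ge3$ with $Q^{2\delta}\ge2$. The first frequency in (12) has size at least $c|\xi|^{1/2}$. Taking $l$ in a sufficiently sparse arithmetic progression, we can keep $n\ge c\log|\xi|$ frequencies $v_1,\dots,v_n$ with $|v_1|\ge1$ and $|v_{i+1}|\ge Q|v_i|$.

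Expand $\prod_i(1+\frac13\cos(v_i\cdot\Delta))$ into exponentials. The terms whose largest index is $i$ have total coefficient $\frac13(\frac43)^{i-1}$, and their frequencies have size at least $|v_i|/2$. Thus
$$\mu\le\big(\tfrac34\big)^n\Big[1+\sum_{i\ge1}\tfrac13\big(\tfrac43\big)^{i-1}(2b)^{2\delta}2^{-(i-1)}\Big]\lesssim b^{2\delta}|\xi|^{-c}.$$
Since $\mu\le1$, for large $N$ we have $\mu^{n_0}\le\mu^{\lceil\nu/c\rceil}\lesssim\langle\theta\rangle^m|\xi|^{-\nu}$.

**Uniform bounds.** We have shown that for every $\nu$, the mean of $1_E|\phi_k|$ over the data is $O(\langle\theta\rangle^m\langle\xi\rangle^{-\nu})$. By Fubini's theorem and Markov's inequality, for every $\nu$ there is $m$ with
$$\sum_{k\ge0}(k+1)^{-2}\iint|\phi_k(\theta,\xi)|\,\langle\xi\rangle^\nu\langle\theta\rangle^{-m}\,d\theta\,d\xi=O_P(1).$$
We may therefore assume that this sum is bounded.

By Burkholder's inequality, $U_k$ and its $\theta$-derivatives have $L^p$ norms $O(\langle\theta\rangle)$. So the derivatives of $\phi_k$ of any fixed order $j'$ are $O(\langle\theta\rangle^{j'}\langle\xi\rangle^{j'})$. On unit balls of $\mathbb R^{2D}$, the Gagliardo–Nirenberg inequality states that
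$$\|\phi\|_{C^j}\lesssim\|\phi\|_{L^1}^{1/2}\,\|\phi\|_{C^{2j+2D}}^{1/2}.$$
As $\nu$ was arbitrary, (10) follows.

Fourier inversion now gives a density $h_k$ whose derivatives of order at most two are $O((k+1)\langle\theta\rangle^m\langle x\rangle^{-D-3})$. Let $M$ bound $h_k$ and its Hessian on the unit ball around a given point. At that point, nonnegativity gives
$$0\le h_k-y|\nabla h_k|+My^2/2\qquad(0\le y\le1).$$
If $h_k>0$, the choice $y=\sqrt{h_k/M}$ yields $|\nabla h_k|^2\le\frac94Mh_k$. If $h_k=0$, the gradient vanishes. This proves (11). ∎

## C Freezing the Gradients

Write $\theta(z)=\hat\theta+z/\sqrt N$, and define
$$e(z)=\sqrt N\,\nabla\mathcal L(\theta(z))-Az,\qquad v_s(z)=e(z)+\sqrt N\,\zeta_s(\theta(z)).$$
Then $e(0)=0$, and
$$|e(z)-e(z')|\lesssim\frac{\langle z\rangle+\langle z'\rangle}{\sqrt N}|z-z'|,\qquad\sqrt N\,|\zeta_s(\theta(z))-\zeta_s(\theta(z'))|\lesssim|z-z'|.\tag{13}$$
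The update (1) becomes $G_{s+1}Z_{s+1}=G_sZ_s-\epsilon_sG_{s+1}v_s(Z_s)$.

Put $z_k=Z_{t_k}$ for $k\ge0$. Also put $t_{-1}=2N$, $z_{-1}=0$ and $\sigma_{-1}=1$. For $k\ge-1$, we freeze the argument of $v_s$ from time $t_k$ onward and define
$$X_k=G_{t_k}z_k-\sum_{s\ge t_k}\epsilon_sG_{s+1}v_s(z_k),\qquad Y=X_{-1}.$$

**Lemma 3.** *The vectors $Y$ and $Z_\infty$ have densities $p_{-1}$ and $p$. They satisfy $\|Z_\infty-Y\|_4\lesssim N^{-1/2}$ and $d(p_{-1},p)\lesssim N^{-1/2}$.*

For $t_k\le t\le\infty$, the error caused by freezing is
$$E_k(t)=G_{t_k}(Z_{t_k}-z_k)-\sum_{t_k\le s<t}\epsilon_sG_{s+1}\big(v_s(Z_s)-v_s(z_k)\big).$$
We claim that for each fixed $j\ge2$,
$$\|E_k(t)\|_j\lesssim\sigma_k^2N^{-1/2}.\tag{14}$$

For $k\ge0$ the first term is zero, and Lemma 1 gives $\|Z_s-z_k\|_{2j}\lesssim\sigma_k$. By (13) and Hölder's inequality, the terms involving $e$ sum to $O(\sigma_k^2N^{-1/2})$. The terms involving $\zeta$ are martingale differences, so their sum has norm $O(\sigma_k(\sum_{s\ge t_k}\epsilon_s^2)^{1/2})$. By (9), this is of the same order.

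For $k=-1$ the first term is smaller than any power of $1/N$, since $\tau_{2N}\asymp N^{1-\alpha}$. Up to constants, the other two parts are bounded by
$$N^{-1/2}\sum_s\epsilon_se^{-a\tau_s}(1+\tau_s)\qquad\text{and}\qquad\Big(\sum_s\epsilon_s^2e^{-2a\tau_s}(1+\tau_s)\Big)^{1/2}.$$
Both are $O(N^{-1/2})$, which proves (14).

Since $E_k(\infty)=Z_\infty-X_k$, we obtain the bound on $Z_\infty-Y$. We also see that $X_k\to Z_\infty$ in probability.

Next we compare consecutive $X_k$. Condition on the minibatches before time $t_{k+1}$, and write $\sigma=\sigma_{k+1}\asymp\sigma_k$. Then
$$X_k=y+\sigma U_{k+1}(\vartheta),\qquad X_{k+1}=y'+\sigma U_{k+1}(\vartheta').$$
Here $\vartheta=\theta(z_k)$, $\vartheta'=\theta(z_{k+1})$ and the centers $y,y'$ are fixed by the conditioning, while the random function $U_{k+1}$ is independent of it. Subtracting the centers gives
$$y'-y=E_k(t_{k+1})-\sum_{s\ge t_{k+1}}\epsilon_sG_{s+1}\big(e(z_{k+1})-e(z_k)\big).$$
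By Lemma 1, (13) and (14), the variables $y,y',\vartheta,\vartheta'$ have bounded moments, and
$$\Xi=|\vartheta-\vartheta'|+|y-y'|/\sigma\qquad\text{satisfies}\qquad\|\Xi\|_4\lesssim\sigma N^{-1/2}.$$

The conditional densities are $g(x)=\sigma^{-D}h_{k+1}(\vartheta,(x-y)/\sigma)$ and its primed version $g'$. Integrate the gradient of $\sqrt{h_{k+1}+\iota}$ along the segment from $(\vartheta,y)$ to $(\vartheta',y')$, and let $\iota\downarrow0$. With $y_u=(1-u)y+uy'$, the bound (11) gives
$$(\sqrt g-\sqrt{g'})^2(x)\lesssim(k+2)\,\Xi^2\,(\langle\vartheta\rangle+\langle\vartheta'\rangle)^m\int_0^1\sigma^{-D}\Big\langle\frac{x-y_u}\sigma\Big\rangle^{-D-3}du.$$
The integrand has $\|\cdot\|_*$ norm $O(\langle y_u\rangle^2+\sigma^{-D/(D+1)})$. Therefore
$$d(g,g')^2\lesssim(k+2)\,\Xi^2\,(\langle\vartheta\rangle+\langle\vartheta'\rangle)^m\big(\langle y\rangle^2+\langle y'\rangle^2+\sigma^{-1}\big).\tag{15}$$

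Let $p_k$ be the density of $X_k$. Averaging (15) by means of (6) gives
$$d(p_k,p_{k+1})^2\lesssim(k+2)\,\sigma_k/N.$$
The $\sigma_k$ decay geometrically, so $\sum_kd(p_k,p_{k+1})\lesssim N^{-1/2}$. Hence $p_k$ converges in $d$, and so in $L^1$, to a density $p$ with $d(p_{-1},p)\lesssim N^{-1/2}$. Since $X_k\to Z_\infty$, this is the density of $Z_\infty$. ∎

## D The Gaussian Approximation

To complete Proposition 1 we study
$$Y=\sum_{s\ge2N}M_s\zeta_s(\hat\theta),\qquad M_s=-\sqrt N\epsilon_sG_{s+1}.$$
The summands are independent and centered. By (9), $\|M_s\|\lesssim N^{-1/2}$ and $\sum_s\|M_s\|^j\lesssim N^{1-j/2}$ for $j\ge2$. Thus $Y$ has bounded moments of each order, and its third moments are $O(N^{-1/2})$.

The covariance is $\Sigma_N=\frac NS\sum_{s\ge2N}\epsilon_s^2G_{s+1}C_NG_{s+1}$. For $\tau\in[\tau_{s+1},\tau_s]$,
$$N\epsilon_s/S=\lambda\tau\,(1+O(1/N)),\qquad\|G_{s+1}-e^{-A\tau}\|\lesssim N^{-1}(1+\tau)^2e^{-a\tau}.$$
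Comparing the sum with (2) gives $\Sigma_N=\Sigma(\eta_\lambda)+O(N^{-1/2})$.

Let $\Phi$ be the characteristic function of $Y$. For $|\xi|\le N^{1/10}$ each of its factors is close to one. There the derivatives of $\log\Phi$ of order $j\ge4$ are $O(\sum_s\|M_s\|^j)=O(1/N)$. Hence
$$\log\Phi(\xi)=-\tfrac12\xi^\top\Sigma_N\xi+iN^{-1/2}F(\xi)+R(\xi).$$
Here $F$ is a real cubic form with bounded coefficients, and $R$ and its derivatives are $O(\langle\xi\rangle^4/N)$.

Consider the difference
$$\Phi(\xi)-e^{-\xi^\top\Sigma_N\xi/2}\big(1+iN^{-1/2}F(\xi)\big).$$
Its derivatives of order at most $D+3$ are $O(N^{-1}\langle\xi\rangle^{-D-1})$. For $|\xi|\le N^{1/10}$, this follows by exponentiating the expansion. For larger $|\xi|$, each term obeys the bound separately. Indeed, $\Phi$ is the product of $\phi_0(\hat\theta,\sigma_0\xi)$ and a characteristic function with bounded derivatives, so (10) applies with $\nu=D+11$.

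By Fourier inversion,
$$p_{-1}-\gamma=N^{-1/2}\tilde F\gamma+\beta,\qquad|\beta(x)|\lesssim N^{-1}\langle x\rangle^{-D-3},$$
where $\tilde F$ is a cubic polynomial with bounded coefficients. Considering which of the two terms on the right is larger, we obtain
$$(\sqrt{p_{-1}}-\sqrt\gamma)^2\le\min\Big(\frac{(p_{-1}-\gamma)^2}\gamma,\ |p_{-1}-\gamma|\Big)\le\frac{4\tilde F^2\gamma}N+2|\beta|.$$
The right side has $\|\cdot\|_*$ norm $O(1/N)$, so $d(p_{-1},\gamma)\lesssim N^{-1/2}$. Together with Lemmas 1 and 3, this proves Proposition 1. ∎
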